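# A Short Proof of the Batch–Regret Tradeoff in Finite-Action Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han et al. (2020) determined, up to logarithmic factors, the minimax regret of a $d$-dimensional linear contextual bandit with $K$ Gaussian contexts per round, when $T$ rounds are played in $M$ batches. We give a short, self-contained proof of their theorem. For the upper bound, we show that a greedily selected design matrix is, after a rotation, a standard Gaussian matrix with one column stretched. This replaces all concentration inequalities, covering arguments and sample splitting. For the lower bound, we apply Pinsker's inequality on a hypercube. The argument also removes the logarithmic gap and the condition number: for every $M$, the minimax regret has order $\sqrt{dT\log K}\,(T/d^2)^{1/(2(2^M-1))}$. Their problem-dependent theorem follows from the same lemmas, and we include a short proof of their adversarial theorem as well.

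## 1 Introduction

A clinical trial assigns treatments to a whole cohort before any outcome is known, and a marketing campaign sends many offers before any reply arrives. In such problems, decisions are tailored to individuals, but the decision rule can be revised only a few times. Han et al. (2020) model this as a linear contextual bandit whose rewards are revealed in $M$ batches, and ask how much regret this restriction causes.

Their main theorem (Theorem 2 of their paper) concerns independent Gaussian contexts whose covariance has eigenvalues in $[\kappa/d,1/d]$. Suppose that $T\ge d^2$, $K=O(\mathsf{poly}(d))$ and $M=O(\log\log T)$, and put
$$
\mathcal R=\sqrt{dT\log K}\left(\frac{T}{d^2}\right)^{\frac1{2(2^M-1)}}.
$$
The theorem states that a greedy algorithm has regret $\tilde O(\mathcal R/\sqrt\kappa)$, and that every algorithm has worst-case regret $\Omega(\mathcal R)$. Our purpose is to prove this with as little machinery as possible.

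### 1.1 Related Prior Work

Perchet et al. (2016) and Gao et al. (2019) established the batch–regret tradeoff for multi-armed bandits. With contexts, the additional difficulty is that a greedy rule selects its own regression design.

Han et al. control the smallest eigenvalue of this design through a small-ball estimate, a Chernoff bound, a largest-eigenvalue bound and an $\varepsilon$-net. They then apply sub-Gaussian concentration, made valid by sample splitting. Their lower bound uses a Gaussian prior, as do Rusmevichientong and Tsitsiklis (2010), and requires an eigenvalue analysis of the posterior and a truncation to the unit ball.

Later work has mainly widened the model. Ren and Zhou (2024) allow sparse parameters, non-Gaussian contexts and adaptive grids. Ruan et al. (2021) and Zhang et al. (2021) treat arbitrary context distributions by learning exploration policies. Outside the batched setting, Singhvi et al. (2026) couple a selected Gaussian design with an unselected one through a transportation inequality. That coupling is approximate and applies to every policy. Ours is exact and is specific to greedy selection.

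### 1.2 Our Contributions

First, we prove the main theorem from three short lemmas (Sections 4.1–4.3). The step that we believe to be new is Lemma 2: the least-squares risk bound $d/(N-d-1)$ for $N$ Gaussian samples remains valid under greedy selection. The resulting regret bound is $O(\mathcal R)$, with no extra logarithm, no $\kappa$ and no restriction on $M$.

Second, we recover the other two theorems of Han et al. Our theorem numbers agree with theirs. We do not treat their propositions on correlated contexts, non-Gaussian contexts or action-dependent parameters.

Several ingredients are borrowed.

- The reference grid, the decomposition (3) and the exact formula for the regret of a greedy round appear in Han et al. The geometric inequality in Lemma 1 is of the kind used by Rusmevichientong and Tsitsiklis (2010).
- Sivakumar et al. (2020) also fit each estimate to the preceding episode alone.
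- The risk of least squares under Gaussian design is classical (Breiman and Freedman, 1983; see also Mourtada, 2022).
- The lower bound uses Assouad's method (Tsybakov, 2009, Chapter 2) and a comparison with a reference grid, as in Gao et al. (2019). The bound on a round's reward by the norm of the posterior mean also appears in Singhvi et al. (2026), for a Gaussian prior.

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|v\|$ for the Euclidean norm, and $\|v\|_A=\sqrt{v^\top Av}$. The standard basis is $e_1,\dots,e_d$. A vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. The letters $c,C$ denote positive universal constants.

For $K\ge2$, let $Q$ be the maximum of $K$ independent $\mathcal N(0,1)$ variables, and let $\mu=\mathbb EQ$. We use the standard estimate $c\sqrt{\log K}\le\mu\le\sqrt{2\log K}$ and Pinsker's inequality $\mathsf{TV}\le\sqrt{D_{\rm KL}/2}$.

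### 2.2 Sequential Batch Learning and Regret

In round $t\in[T]$, the learner sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, chooses an action $a_t$ and earns $x_{t,a_t}^\top\theta+\xi_t$. The unknown parameter satisfies $\|\theta\|\le1$. The noises $\xi_t$ are centered, $1$-sub-Gaussian, and independent of each other and of the contexts. In particular, their variances are at most $1$. As usual, the lower bounds are proved for $\mathcal N(0,1)$ noise.

An $M$-batch algorithm fixes a grid $0=t_0\le t_1\le\dots\le t_M=T$ in advance, where $M\le T$. The rewards of the batch $(t_{m-1},t_m]$ are revealed after round $t_m$. Empty batches are allowed, so this covers algorithms with at most $M$ batches. The action $a_t$ may depend on the contexts seen so far, the revealed rewards and an independent random seed. The regret is
$$
R_T=\sum_{t=1}^T\Big(\max_{a\in[K]}x_{t,a}^\top\theta-x_{t,a_t}^\top\theta\Big).
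$$

### 2.3 Adversarial Contexts versus Stochastic Contexts

*Adversarial* contexts are fixed before play and have norm at most $1$. *Stochastic* contexts are independent over $t$ and $a$, each with law $\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $(\kappa/d)I_d\preceq\Sigma\preceq I_d/d$ for some $\kappa>0$. In the stochastic case, every fixed $w\in\mathbb R^d$ satisfies
$$
\mathbb E\max_a x_{t,a}^\top w=\mu\|w\|_\Sigma. \tag{1}
$$

We keep the standing assumption of Han et al.

**Assumption 1.** $T\ge d^2$ and $K=O(\mathsf{poly}(d))$.

The condition on $K$ is needed only in the stochastic lower bounds. There it ensures that
$$
\gamma:=2+\frac{4\log K}{d}
$$
is bounded by a constant. The original proof uses it for the same purpose, and Remark 1 shows that some such condition is necessary.

### 2.4 Intuition of Technical Results

A greedy rule inspects each context along one direction only. The other $d-1$ coordinates of the chosen context remain Gaussian, and the inspected coordinate becomes stochastically larger in absolute value. Greedy data are therefore as useful for regression as unselected data. After $n\ge d^2$ rewards, the best achievable regret per round has order $\mu\sqrt{d/n}$. Balancing this cost across the batches gives $\mathcal R$.

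## 3 Learning with Adversarial Contexts

We record the adversarial result first. The main theorem does not depend on it.

**Theorem 1.** *Let the contexts be adversarial and $T\ge d^2$.*

1. *There is an algorithm on the grid $t_m=\lfloor mT/M\rfloor$ such that, for all contexts and all $\|\theta\|\le1$,*
$$
\mathbb ER_T\le C\left(\sqrt{dT\log(KT)\log(1+T)}+\frac{dT}{M}\log(1+T)\right).
$$
2. *Conversely, for $K=2$ and every $M$-batch algorithm, there are contexts and a parameter $\|\theta\|\le 1$ such that*
$$
\mathbb ER_T\ge\frac1{16}\left(\sqrt{dT}+\min\Big\{\frac{T\sqrt d}{M},\frac{T}{\sqrt M}\Big\}\right).
$$

The proof is in Appendix A. It replaces the two trace lemmas of Han et al. by a single determinant estimate.

## 4 Learning with Stochastic Contexts

**Theorem 2 (main theorem).** *Let the contexts be stochastic, $T\ge d^2$, $K\ge2$ and $M\ge1$.*

1. *The algorithm of Section 4.1 satisfies*
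$$
\sup_{\|\theta\|\le1}\mathbb ER_T\le32\,\mu\sqrt{dT}\left(\frac T{d^2}\right)^{\frac1{2(2^M-1)}}.
$$
2. *Conversely, if $\Sigma=I_d/d$, then every $M$-batch algorithm satisfies*
$$
\sup_{\|\theta\|\le1}\mathbb ER_T\ge\frac{\mu}{8\sqrt\gamma}\sqrt{dT}\left(\frac T{d^2}\right)^{\frac1{2(2^M-1)}}.
$$

Since $\mu=\Theta(\sqrt{\log K})$, we obtain the theorem of Han et al. in the following sharper form.

**Corollary 1.** *Under Assumption 1, the minimax regret with stochastic contexts is $\Theta(\mathcal R)$ for every $M$. It has the fully online order $\sqrt{dT\log K}$ if and only if $2^M=\Omega(\log(T/d^2))$.*

Both halves of the proof use the reference sequence
$$
\tau_m=d^2(\beta/d)^{2-2^{1-m}},\qquad\text{where }\ \beta=\sqrt T\,(T/d^2)^{\frac1{2(2^M-1)}}\ge d.
$$
It is nondecreasing, and substitution gives
$$
\tau_0=d^2,\qquad\tau_m=\beta\sqrt{\tau_{m-1}},\qquad\tau_M=T. \tag{2}
$$

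### 4.1 A Sequential Batch Pure-Exploitation Algorithm

The algorithm takes a *schedule* of real numbers $0<n_0\le n_1\le\dots\le n_M=T$ with $n_0\le d^2$. For Theorem 2 we use $n_m=4^{m-M}\tau_m$.

> **Algorithm 1.** Set $\hat\theta_0=0$. For $m=1,\dots,M$, stopping as soon as $T$ rounds have been played:
>
> 1. If $n_m<d^2$, leave batch $m$ empty and set $\hat\theta_m=0$.
> 2. Otherwise, play $a_t=\arg\max_a x_{t,a}^\top\hat\theta_{m-1}$ for $\lceil n_m\rceil+d+1$ rounds, using $e_1$ in place of $\hat\theta_{m-1}$ if the latter is zero. Let $\hat\theta_m$ be the least-squares estimate from this batch alone.

The grid is deterministic, and it covers the horizon because $n_M=T$. A nonempty batch $m$ has at most $n_m+d+2\le4n_m$ rounds.

### 4.2 Regret Analysis for the Upper Bound

For the analysis, multiply all contexts by $\Sigma^{-1/2}$ and all parameters and estimates by $\Sigma^{1/2}$. This preserves rewards, greedy choices and the least-squares rule. In these *whitened* coordinates, the contexts are standard Gaussian and $\|\theta\|^2\le1/d$.

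Condition on the past at the start of a batch. Throughout the batch, the algorithm maximizes $v^\top x_{t,a}$ for a fixed unit vector $v$, and the current estimate is $\hat\theta=\|\hat\theta\|v$. The components of the contexts orthogonal to $v$ are independent of the scores $v^\top x_{t,a}$, which determine the action. Hence the selected contexts are independent copies of
$$
Qv+W,\qquad W\sim\mathcal N(0,I_d-vv^\top)\text{ independent of }Q. \tag{3}
$$

**Lemma 1.** *The conditional expected regret $r$ of each round of the batch satisfies*
$$
r\le2\mu\|\hat\theta-\theta\|\qquad\text{and}\qquad r\,\|\theta\|\le2\mu\|\hat\theta-\theta\|^2.
$$

*Proof.* By (1) and (3), $r=\mu(\|\theta\|-v^\top\theta)$. Put $h=\|\theta\|v-\theta$, so that $r=\mu v^\top h$ and $r\|\theta\|=\mu\|h\|^2/2$. Since $h=(\|\theta\|-\|\hat\theta\|)v+(\hat\theta-\theta)$, we have $\|h\|\le2\|\hat\theta-\theta\|$. ∎

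**Lemma 2.** *Let $X$ have $N\ge d+2$ independent rows of law (3), written in an orthonormal basis whose first vector is $v$. Then $X^\top X$ has the same law as $DG^\top GD$, where $G$ is an $N\times d$ standard Gaussian matrix and $D=\operatorname{diag}(\rho,1,\dots,1)$ for a random $\rho\ge1$, which may depend on $G$. Consequently,*
$$
\mathbb E\operatorname{Tr}\big((X^\top X)^{-1}\big)\le\frac d{N-d-1}.
$$

*Proof.* Let $Z\sim\mathcal N(0,1)$. For $s\ge0$, put $p=\mathbb P(Z\le s)$ and $q=1-p$. Then
$$
\mathbb P(|Q|\le s)=p^K-q^K=(p-q)\sum_{i=0}^{K-1}p^iq^{K-1-i}\le(p-q)(p+q)^{K-1}=\mathbb P(|Z|\le s).
$$
Write $X=[\,y,\ G'\,]$, where $y$ is the first column and $G'$ is standard Gaussian and independent of $y$. By the display, we can couple $y$ with a standard Gaussian vector $z$ so that $|y_i|\ge|z_i|$ for every $i$, with $(y,z)$ independent of $G'$.

Set $\rho=\|y\|/\|z\|\ge1$, and choose an orthogonal matrix $O$, depending only on $(y,z)$, with $Oy=\rho z$. Given $(y,z)$, the matrix $OG'$ is still standard Gaussian. Therefore $G=[\,z,\ OG'\,]$ is standard Gaussian and $OX=GD$. This proves the first claim.

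Each diagonal entry of $D^{-1}(G^\top G)^{-1}D^{-1}$ is at most the corresponding entry of $(G^\top G)^{-1}$. The $j$-th such entry is the reciprocal of the squared distance from column $j$ of $G$ to the span of the other columns. That squared distance has law $\chi^2_{N-d+1}$, and its reciprocal has mean $1/(N-d-1)$. ∎

*Proof of Theorem 2, Statement 1.* We claim that every estimate used by the algorithm satisfies
$$
\mathbb E\|\hat\theta_m-\theta\|^2\le d/n_m. \tag{4}
$$
If $m=0$ or batch $m$ is empty, then $\hat\theta_m=0$ and $\|\theta\|^2\le1/d\le d/n_m$. Otherwise $\hat\theta_m-\theta=(X^\top X)^{-1}X^\top\xi$, where $X$ and $\xi$ are the design and the noise of batch $m$. No reward is revealed during the batch, so $\xi$ is independent of $X$. The mean squared error is thus at most $\mathbb E\operatorname{Tr}((X^\top X)^{-1})$. Lemma 2, applied given the past with $N=\lceil n_m\rceil+d+1$, yields (4).

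By Lemma 1, (4) and Jensen's inequality, a round of batch $m$ has expected regret at most $2\mu\sqrt{d/n_{m-1}}$. By (2), $n_m/\sqrt{n_{m-1}}=2^{m-M+1}\beta$. Hence
$$
\mathbb ER_T\le8\mu\sqrt d\sum_{m=1}^M\frac{n_m}{\sqrt{n_{m-1}}}\le32\,\mu\beta\sqrt d.\qquad∎
$$

### 4.3 Regret Analysis for the Lower Bound

We return to the original coordinates and take $\Sigma=I_d/d$. Since $d\|x_{t,a}\|^2\sim\chi_d^2$, Jensen's inequality gives
$$
\exp\Big(\frac d4\,\mathbb E\max_a\|x_{t,a}\|^2\Big)\le K\,\mathbb Ee^{\chi_d^2/4}=K2^{d/2},
\qquad\text{so}\qquad\mathbb E\max_a\|x_{t,a}\|^2\le\gamma. \tag{5}
$$

**Lemma 3.** *Let $d^2=n_0\le n_1\le\dots\le n_M=T$ be real numbers. For every $M$-batch algorithm, there are $m\in[M]$ and $\theta$ such that*
$$
\|\theta\|=\frac d{4\sqrt{\gamma n_{m-1}}}\le1\qquad\text{and}\qquad\mathbb ER_T\ge\frac{\mu\,n_m}8\sqrt{\frac d{\gamma n_{m-1}}}.
$$

*Proof.* Let $m\ge1$ be the first index with $t_m\ge n_m$, and put $n=n_{m-1}$. Then $t_{m-1}\le n$, so each of the first $t_m$ actions is chosen with at most $n$ rewards revealed. Draw $\sigma$ uniformly from $\{\pm1\}^d$ and set
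$$
\theta=\delta\sigma,\qquad\delta=\frac14\sqrt{\frac d{\gamma n}}.
$$

Fix $t\le t_m$. Let $H$ be everything the learner knows just before the contexts of round $t$ arrive, including its seed, and let $\bar\sigma=\mathbb E[\sigma\mid H]$. The new contexts are independent of $(\sigma,H)$. By (1), the best action earns $\mu\delta$ on average, whereas the learner earns
$$
\delta\,\mathbb E\big[x_{t,a_t}^\top\bar\sigma\big]\le\delta\,\mathbb E\max_ax_{t,a}^\top\bar\sigma=\mu\delta\,\frac{\mathbb E\|\bar\sigma\|}{\sqrt d}. \tag{6}
$$

It remains to bound $\bar\sigma$. Let $P_\sigma$ be the law of $H$ given $\sigma$, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. This flip shifts the mean reward of a context $x$ by $\pm2\delta x_j$. The chain rule for KL divergence and (5) therefore give
$$
\sum_{j=1}^dD_{\rm KL}(P_\sigma\|P_{\sigma^j})=2\delta^2\sum_{i\text{ revealed}}\mathbb E\big[\|x_{i,a_i}\|^2\,\big|\,\sigma\big]\le2\delta^2\gamma n=\frac d8.
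$$
By Bayes' rule, $\mathbb E|\bar\sigma_j|$ is the total variation distance between the laws of $H$ given $\sigma_j=1$ and given $\sigma_j=-1$. By convexity, it is at most $\mathbb E\,\mathsf{TV}(P_\sigma,P_{\sigma^j})$. Using $|\bar\sigma_j|\le1$, Pinsker's inequality and Cauchy–Schwarz, we obtain
$$
\mathbb E\|\bar\sigma\|^2\le\mathbb E\sum_{j=1}^d\mathsf{TV}(P_\sigma,P_{\sigma^j})\le\sqrt{\frac d2\cdot\frac d8}=\frac d4.
$$

Thus (6) is at most $\mu\delta/2$, and each round $t\le t_m$ has average regret at least $\mu\delta/2$. The other rounds have nonnegative regret. Hence $\mathbb ER_T\ge n_m\mu\delta/2$ for some $\sigma$. ∎

*Proof of Theorem 2, Statement 2.* Apply Lemma 3 with $n_m=\tau_m$. By (2), its bound equals $\mu\beta\sqrt d/(8\sqrt\gamma)$ for every $m$. ∎

### 4.4 Extensions

The proof of the main theorem is now complete. We add two observations.

Han et al. define a *pooled* greedy algorithm, which fits least squares to all past batches and plays a fixed action when the estimate is zero. Their proof covers a sample-splitting variant of it. Lemma 2 covers the pooled algorithm itself, as we show in Appendix B.

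**Proposition 1.** *On any grid with $t_1\le\beta'd$ and $t_m\le\beta'\sqrt{t_{m-1}}$ for $m\ge2$, the pooled algorithm satisfies $\mathbb ER_T\le5M^2\mu\beta'\sqrt d$.*

Their grid has $\beta'=\Theta(\beta)$. Their unmodified algorithm therefore has regret $\tilde O(\mathcal R)$ when $M=O(\log\log T)$.

**Remark 1.** The lower bound $\Omega(\mathcal R)$ fails if $K$ is unrestricted. Fix $d$ and $T$, take $M=2$, and let $K\to\infty$. In round $j\le d$, choose the context with the largest $j$-th coordinate. Then fit least squares and play greedily.

The diagonal entries of the whitened $d\times d$ design tend to infinity in probability, and the other entries are standard Gaussian. The estimation error, which does not depend on $\theta$, thus tends to zero in probability. Every round has conditional expected regret at most $2\mu/\sqrt d$. Lemma 1 and bounded convergence give $\sup_\theta\mathbb ER_T\le(2\sqrt d+o(1))\mu$. This is below $c\mathcal R$ if $T$ was chosen large enough.

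## 5 Problem-Dependent Regret Bounds

A geometric schedule turns the same lemmas into bounds that depend on $\|\theta\|$.

**Theorem 3.** *Let the contexts be stochastic, $T\ge d^2$, $K\ge2$ and $b=(T/d^2)^{1/M}$.*

1. *Algorithm 1 with the schedule $n_m=d^2b^m$ satisfies, for $0<\|\theta\|\le1$,*
$$
\mathbb ER_T\le\frac{8M\mu\,d^{3/2}\,b}{\sqrt\kappa\,\|\theta\|}.
$$
2. *Conversely, if $\Sigma=I_d/d$, then every $M$-batch algorithm satisfies*
$$
\sup_{\|\theta\|\le1}\|\theta\|\cdot\mathbb ER_T\ge\frac{\mu\,d^{3/2}\,b}{32\gamma}.
$$

*Proof.* Inequality (4) holds for every schedule. With the second bound of Lemma 1, it shows that batch $m$ costs at most
$$
4n_m\cdot\frac{2\mu d}{n_{m-1}\|\theta\|_\Sigma}=\frac{8\mu db}{\|\theta\|_\Sigma}.
$$
Summing over $m$ and using $\|\theta\|_\Sigma\ge\sqrt{\kappa/d}\,\|\theta\|$ gives Statement 1. For Statement 2, multiply the two conclusions of Lemma 3 with $n_m=d^2b^m$. ∎

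For $M=O(\log T)$ and under Assumption 1, these are the bounds of Han et al.

## 6 Conclusion

With independent Gaussian contexts, greedy selection stretches one column of a Gaussian design. A classical moment formula then gives the upper bound, and a hypercube argument matches it up to a constant. The comparison relies on rotation invariance and on independence across actions. For more general context distributions, small-ball arguments such as those of Han et al. and of Ren and Zhou remain the available tool.

## Appendix A. Proof of Theorem 1

### A.1 Regret Analysis for the Upper Bound

We use the layered elimination scheme of Auer (2002) and Chu et al. (2011), as Han et al. do. We count rounds with the log-determinant potential (see Abbasi-Yadkori et al., 2011). Chan et al. (2021) obtain related additive bounds for parallel bandits.

Put $\alpha=1+\sqrt{2\log(2KT^3)}$, $L=d\log(1+T)$ and $B=\lceil T/M\rceil$. If $T<\alpha^2L$, then $R_T\le2T\le2\alpha\sqrt{LT}$ and we are done. Otherwise, let $S\ge0$ be the largest integer with $4^S\le T/(\alpha^2L)$.

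**The algorithm.** Each round is assigned to a level in $[S+1]$. For $s\in[S]$, let $X_s$ and $y_s$ collect the selected contexts and the rewards of the level-$s$ rounds in completed batches. Put $A_s=I_d+X_s^\top X_s$ and $\hat\theta_s=A_s^{-1}X_s^\top y_s$. In round $t$, start with all actions active, and for $s=1,\dots,S$ do the following.

- If some active action has $\alpha\|x_{t,a}\|_{A_s^{-1}}>2^{-s}$, play the first such action, assign the round to level $s$, and end the round.
- Otherwise, keep only the active actions whose score $x_{t,a}^\top\hat\theta_s$ is within $2^{1-s}$ of the best active score.

If no action has been played, play the first active one and assign the round to level $S+1$.

**Confidence bounds.** Give each level its own independent copy of the noise sequence, and let each round use the copy of its level. This does not change the law of the process, because the level is chosen before the round's noise is seen.

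By induction on $s$, copies $1,\dots,s-1$ determine which rounds reach level $s$ and their active sets. Indeed, the test at level $s$ uses no rewards, so the same copies then determine $X_s$ at all times, and elimination at level $s$ needs only copy $s$ in addition. Thus $X_s$ is independent of its noise vector $\xi$. For fixed $x$,
$$
x^\top(\hat\theta_s-\theta)=x^\top A_s^{-1}X_s^\top\xi-x^\top A_s^{-1}\theta.
$$
Given $X_s$, the first term is sub-Gaussian with variance proxy at most $\|x\|_{A_s^{-1}}^2$. The second is at most $\|x\|_{A_s^{-1}}$ in absolute value. Since $S\le T$, a union bound shows that, with probability at least $1-1/T$,
$$
|x_{t,a}^\top(\hat\theta_s-\theta)|\le\alpha\|x_{t,a}\|_{A_s^{-1}}\qquad\text{for all }t,a,s.
$$
On this event, an optimal action is never eliminated, and every action that survives level $s$ has gap at most $2^{2-s}$. All gaps are at most $2$, so a round assigned to level $s$ costs at most $2^{3-s}$. The complementary event adds at most $2$ to the expected regret.

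**Counting.** Fix $s\le S$ and put $\varepsilon=2^{-s}/\alpha$. Suppose that a batch assigns $N\le B$ rounds to level $s$, thereby adding a matrix $V$ to $A_s$. Then
$$
\log\frac{\det(A_s+V)}{\det A_s}\ge\log\big(1+\operatorname{Tr}(A_s^{-1}V)\big)\ge\log(1+N\varepsilon^2)\ge\frac N{\varepsilon^{-2}+B}.
$$
The left sides sum to at most $L$ over all batches. Level $s$ therefore receives at most $(\alpha^24^s+B)L$ rounds, and
$$
\mathbb ER_T\le\sum_{s=1}^S2^{3-s}(\alpha^24^s+B)L+2^{2-S}T+2\le24\alpha\sqrt{LT}+8BL+2.\qquad∎
$$

### A.2 Regret Analysis for the Lower Bound

One construction covers the instances of Chu et al. (2011) and of Han et al., in slightly modified form. Take disjoint sets of rounds $I_1,\dots,I_k$ with $k\le d$. Offer the contexts $e_j$ and $-e_j$ in the rounds of $I_j$, and zero contexts elsewhere. Let $\theta=\delta\sum_{j\le k}\sigma_je_j$ with independent uniform signs $\sigma_j$.

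Consider a round of $I_j$ at which $n$ rewards from $I_j$ have been revealed. Flipping $\sigma_j$ changes the law of the learner's information by a KL divergence of $2\delta^2n$, hence by a total variation distance of at most $\delta\sqrt n$. If $\delta\sqrt n\le1/2$, the learner errs with probability at least $1/4$. An error costs $2\delta$, so the average regret of the round is at least $\delta/2$.

First take $k=d$, $|I_j|=\lfloor T/d\rfloor$ and $\delta=\frac12\sqrt{d/T}$. Then $\|\theta\|\le1$, and the average regret is at least $\sqrt{dT}/8$.

Next take $k=\min\{d,M\}$ and $\delta=1/\sqrt k$, and let $I_1,\dots,I_k$ be the $k$ longest batches. Then $\|\theta\|=1$ and $n=0$ throughout. These batches contain at least $kT/M$ rounds, so the average regret is at least $T\sqrt k/(2M)$.

The larger of the two bounds is at least half their sum. ∎

## Appendix B. Proof of Proposition 1

We work in whitened coordinates. If the estimate is zero and a fixed action is played, the design of the batch is standard Gaussian and each round costs $\mu\|\theta\|$. The conclusions of Lemmas 1 and 2 thus hold in this case too. If the pooled Gram matrix is singular, any estimate may be used.

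Fix $m<M$. For $l\le m$, let $X_l$ and $\xi^{(l)}$ be the design and the noise of batch $l$. Let $\eta_l$ be the orthogonal projection of $\xi^{(l)}$ onto the column space of $X_l$. Since $X_l$ and $\xi^{(l)}$ are independent, $\mathbb E\|\eta_l\|^2\le d$.

Stack these objects over $l\le m$ to form $X$, $\xi$ and $\eta$. Then $X^\top\xi=X^\top\eta$. Writing $s_{\min}(X)=\min_{\|u\|=1}\|Xu\|$, we get, whenever $s_{\min}(X)>0$,
$$
\|\hat\theta_m-\theta\|=\|(X^\top X)^{-1}X^\top\eta\|\le\frac{\|\eta\|}{s_{\min}(X)},\qquad\text{where }\ \mathbb E\|\eta\|\le\sqrt{md}.
$$

Let $l$ be the longest of the first $m$ batches, of length $N\ge t_m/m$, and suppose that $N\ge16d$. We have $s_{\min}(X)\ge s_{\min}(X_l)$. By Lemma 2, the latter stochastically dominates $s_{\min}(G)$ for an $N\times d$ standard Gaussian matrix $G$. Davidson and Szarek (2001, Theorem II.13) give
$$
\mathbb P\big(s_{\min}(G)\le\sqrt N-\sqrt d-u\big)\le e^{-u^2/2}\qquad(u>0).
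$$
Hence $s_{\min}(X)\ge\sqrt N/2$, except with probability at most $e^{-N/32}\le3/\sqrt N$.

The conditional expected regret of a round never exceeds $2\mu$. By Lemma 1, a round of batch $m+1$ therefore has expected regret at most
$$
4\mu\sqrt{\frac{md}N}+\frac{6\mu}{\sqrt N}\le10\mu\sqrt{\frac{md}N}\le10\,\mu m\sqrt{\frac d{t_m}}.
$$
If $N<16d$, the final bound still holds, because $2\mu\le8\mu\sqrt{d/N}$.

Batch $m+1$ has at most $\beta'\sqrt{t_m}$ rounds, so it costs at most $10m\mu\beta'\sqrt d$. The first batch costs at most $t_1\mu/\sqrt d\le\mu\beta'\sqrt d$. The total is at most $(1+5M(M-1))\mu\beta'\sqrt d\le5M^2\mu\beta'\sqrt d$. ∎
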